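\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}{\mathsf{1}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the stability criterion\\ for a modified Erlang loss system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multiserver model of a cognitive wireless network with two Poisson inputs. Primary customers have preemptive-resume priority and form an Erlang loss system, while secondary customers wait in an infinite buffer. The service time distributions are arbitrary, with finite means. Morozov, Rogozin, Nguyen and Phung-Duc showed that this system is positive recurrent if and only if the secondary load plus the mean number of servers held by primary customers is less than the number of servers. We give a short direct proof of their theorem. It rests on one inequality between the idle time of the servers and the time during which the whole system is empty, and it needs no tightness results. The proof also gives explicit bounds on the mean regeneration period.
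\end{abstract}

\section{Introduction}

In a cognitive wireless network, unlicensed (secondary) users transmit over the channels that licensed (primary) users leave free, and they give a channel back when a primary user needs it. The first question about such a network is how much secondary traffic it can carry.

Morozov, Rogozin, Nguyen and Phung-Duc~\cite{MRNP} answered this question for a model with $c$ channels, Poisson inputs and general service times with finite means. They showed that the mean time between arrivals to an empty system is finite exactly when the secondary load is below the mean number of channels not held by primary users. Their proof of sufficiency (we refer throughout to the arXiv version) follows the regenerative method surveyed in~\cite{MD}. A work balance shows, by contradiction, that the queue does not tend to infinity in probability. This yields a sequence of instants at which the queue is bounded with probability bounded away from zero. The bound is then transferred to the workload, using a tightness theorem for remaining service times~\cite{M97} and a calculation that is not written out. A criterion on the remaining regeneration time completes the argument. We know of no other proof for general service times.

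Several related systems have been analyzed. Afanas'eva and Tkachenko~\cite{AT} study multiserver queues with regenerative interruptions by synchronizing the input with an auxiliary service flow. Morozov and Rogozin~\cite{MR} give a shortened regenerative proof for a multiclass retrial queue. The argument closest to ours is that of Grosof and Hurtado-Lange~\cite[Appendix~D]{GH}, who prove positive recurrence of the $M/G/c$ queue with load below capacity under work-conserving policies. They track the total work and the largest remaining service time, treat separately the states with all servers busy, and finish with an interval free of arrivals. Our case distinction is of the same kind. Their system has no losses, whereas the present one can be stable when the offered load exceeds $c$.

In this paper we prove the criterion of~\cite{MRNP} by looking only at the instants when some server is idle. At such an instant nobody waits, so the work in the buffer never has to be estimated. Either a customer in service needs more than $x$ further time units, which is rare for large $x$, or a gap of length $x$ in the input empties the system. This gives an explicit lower bound on the fraction of time the system is empty. The tightness theorem, the choice of a sequence of instants, the passage from queue size to workload and the remaining regeneration time are all avoided.

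The ingredients themselves are known. The work balance and the gap in the input are used in~\cite{MRNP}, and our proof of necessity is essentially the one given there. The count of the time spent with a long remaining service is the classical customer-by-customer computation of a time average, as in Brumelle~\cite{Brumelle}. Our contribution is to combine them into a direct proof of sufficiency.

Section~\ref{sec:model} defines the model and its regenerations. Section~\ref{sec:stab} proves the criterion and then treats arbitrary initial states. Section~\ref{sec:noloss} deduces the criterion for the system without losses, and Section~\ref{sec:concl} concludes.

\section{Description of the system}\label{sec:model}

There are $c$ identical servers. Customers of class $i=1,2$ arrive in a Poisson process of rate $\lambda_i$ and have i.i.d.\ service times distributed as $S^{(i)}$, with $\E S^{(i)}<\infty$. The two inputs and the two sequences of service times are independent. Put $\rho_i=\lambda_i\E S^{(i)}$ and $\lambda=\lambda_1+\lambda_2>0$.

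An arriving class-1 (primary) customer takes an idle server if there is one, and otherwise interrupts a class-2 (secondary) customer. It is lost if all servers are held by class-1 customers. The customer to be interrupted may be chosen by any rule, possibly randomized, based on the current state. Class-2 customers wait in an infinite first-come-first-served buffer. An interrupted customer returns to the head of the buffer and later resumes its service. No server idles while a customer waits.

Let $Q_1(t)$ be the number of class-1 customers and $Q(t)$ the number of all customers present at time $t$, both taken right-continuous. The discipline has the following two properties.
\begin{itemize}
\item[(A)] The remaining service time of a customer decreases at unit rate during service and is constant during waiting.
\item[(B)] Exactly $\min\{Q(t),c\}$ customers are in service at time $t$.
\end{itemize}

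Let $t_1<t_2<\cdots$ be the instants of the merged input. Each customer is of class $i$ with probability $\lambda_i/\lambda$. The service times $S_n$ of all customers, lost ones included, are i.i.d.\ copies of a variable $S$ with $\E S<\infty$. Except in Remark~\ref{rem:initial}, the system is \emph{initially empty}: the first customer arrives at $t_1=0$ and finds nobody present. The mean number of arrivals in $[0,t]$ is then $1+\lambda t$.

The instants $0=T_0<T_1<\cdots$ at which an arrival finds the system empty are regeneration instants. They split the path into i.i.d.\ cycles with generic length $T$, which a priori may be infinite. The system is called \emph{positive recurrent} if $\E T<\infty$.

We use the renewal--reward theorem (see, e.g., \cite{Asmussen}) in the following form. Suppose that $T<\infty$ with probability~1 (w.p.1). Let $Z(t)\ge0$ be nondecreasing, with i.i.d.\ increments of finite mean $z$ over the cycles. Then
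\begin{equation}\label{eq:rr}
\frac{Z(t)}{t}\to\frac{z}{\E T}\quad\text{w.p.1 as } t\to\infty,
\end{equation}
where $z/\infty=0$. This is the strong law of large numbers applied to the bounds $Z(T_n)/T_{n+1}\le Z(t)/t\le Z(T_{n+1})/T_n$, valid for $T_n\le t<T_{n+1}$.

In particular, the \emph{empty time} $I_0(t)=\int_0^t\ind(Q(u)=0)\,du$ always satisfies
\begin{equation}\label{eq:empty}
\frac{I_0(t)}{t}\to\frac{1}{\lambda\E T}\quad\text{w.p.1 and in mean.}
\end{equation}
Indeed, the empty time in a finite cycle is the final wait for an arrival, which is exponential with mean $1/\lambda$. So \eqref{eq:rr} applies if $T<\infty$ w.p.1. Otherwise some cycle is infinite w.p.1, $I_0(t)$ stays bounded, and the limit is $0$. Convergence in mean follows because $0\le I_0(t)/t\le1$.

\section{Stability analysis}\label{sec:stab}

Class-1 customers are unaffected by class~2 and form an $M/G/c/0$ loss system. By Sevast'yanov's theorem~\cite{Sev}, since $\E S^{(1)}<\infty$,
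\begin{equation}\label{eq:erlang}
\lim_{t\to\infty}\P(Q_1(t)=i)=\P_i:=\frac{\rho_1^i/i!}{\sum_{j=0}^c\rho_1^j/j!},\qquad i=0,\dots,c.
\end{equation}
These limits define the constants in the criterion, and we use only their existence. Put
\[
\rho=\rho_2+\sum_{i=1}^c i\P_i .
\]

Let $I(t)=\int_0^t(c-Q(u))^+du$ be the total \emph{idle time} of the servers. Let $V_2(t)$ be the class-2 work arriving in $[0,t]$, so that $\E V_2(t)=\rho_2(t+1/\lambda)$. Out of the server time $ct$ available in $[0,t]$, class~1 uses $\int_0^tQ_1(u)\,du$ and class~2 uses at most $V_2(t)$. Hence
\begin{equation}\label{eq:balance}
ct-\int_0^tQ_1(u)\,du-V_2(t)\le I(t),\qquad\text{with equality if } Q(t)=0.
\end{equation}

\begin{theorem}\label{th:suff}
For the initially empty system of Section~\ref{sec:model} and every $x\ge0$,
\begin{equation}\label{eq:main}
c-\rho\le(c-1)\lambda\,\E(S-x)^++\frac{c\,e^{\lambda x}}{\lambda\E T}.
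\end{equation}
In particular, if $\rho<c$ then $\E T<\infty$.
\end{theorem}

\begin{proof}
Let $L(u)$ be the number of customers that are in service at time $u$ and have remaining service time greater than $x$. Let $G_u=\{Q(u)<c,\ L(u)=0\}$. Then
\begin{equation}\label{eq:split}
(c-Q(u))^+\le(c-1)L(u)+c\,\ind(G_u),
\end{equation}
since the left side is $0$ if $Q(u)\ge c$, at most $c-1$ if $L(u)\ge1$, and at most $c$ in the remaining case $G_u$.

By (A), customer $n$ is counted in $L$ for a total time of at most $(S_n-x)^+$, however often it is interrupted. Therefore
\begin{equation}\label{eq:long}
\E\int_0^tL(u)\,du\le\E\sum_{n:\,t_n\le t}(S_n-x)^+=(1+\lambda t)\,\E(S-x)^+.
\end{equation}

On $G_u$, by (B), every customer present is in service and needs at most $x$ further time units. If nobody arrives in $(u,u+x]$, these customers stay in service until they leave, and so $Q(u+x)=0$. The arrivals after $u$ are independent of $G_u$, which gives
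\begin{equation}\label{eq:gap}
e^{-\lambda x}\,\P(G_u)\le\P(Q(u+x)=0).
\end{equation}

Integrate \eqref{eq:split} over $[0,t]$ and take expectations. By \eqref{eq:balance}, \eqref{eq:long} and \eqref{eq:gap},
\[
ct-\int_0^t\E Q_1(u)\,du-\E V_2(t)\le(c-1)(1+\lambda t)\,\E(S-x)^++c\,e^{\lambda x}\,\E I_0(t+x).
\]
Divide by $t$ and let $t\to\infty$. By \eqref{eq:empty} and \eqref{eq:erlang}, we obtain \eqref{eq:main}.

Finally, $\E(S-x)^+\to0$ as $x\to\infty$, because $\E S<\infty$. If $\rho<c$, the last term of \eqref{eq:main} must therefore be positive for large $x$. This means that $\E T<\infty$.
\end{proof}

For the converse, suppose that $\E T<\infty$. By \eqref{eq:rr}, the average $t^{-1}\int_0^tQ_1(u)\,du$ converges w.p.1 to a constant. This constant equals $\sum_i i\P_i$, by \eqref{eq:erlang} and bounded convergence. Also $V_2(t)/t\to\rho_2$ w.p.1, by the strong law of large numbers. The system is empty at arbitrarily large times $t$, and at these times \eqref{eq:balance} gives
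\[
ct-\int_0^tQ_1(u)\,du-V_2(t)=I(t)\ge c\,I_0(t).
\]
Dividing by $t$ and passing to the limit along these times, we get from \eqref{eq:empty}
\begin{equation}\label{eq:nec}
c-\rho\ge\frac{c}{\lambda\E T}>0.
\end{equation}
Together with Theorem~\ref{th:suff}, this proves the criterion of~\cite[Theorems~1 and~2]{MRNP}.

\begin{theorem}\label{th:crit}
For Poisson inputs and arbitrary service time distributions with finite means, the initially empty system of Section~\ref{sec:model} satisfies
\[
\E T<\infty\quad\Longleftrightarrow\quad\rho_2+\sum_{i=1}^c i\P_i<c.
\]
\end{theorem}

\begin{remark}
Let $\rho<c$, and take any $x\ge0$ with $(c-1)\lambda\E(S-x)^+<c-\rho$. Then \eqref{eq:main} and \eqref{eq:nec} give
\[
\frac{c}{c-\rho}\le\lambda\E T\le\frac{c\,e^{\lambda x}}{c-\rho-(c-1)\lambda\E(S-x)^+}.
\]
For $c=1$ we may take $x=0$, and the two bounds coincide.
\end{remark}

\begin{remark}\label{rem:initial}
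The same estimate proves the extension announced in~\cite[Remark~1]{MRNP}: \emph{if $\rho<c$, the system empties w.p.1 from any initial state with finitely many customers and finite remaining service times.}

The list of customers present, with their classes, positions and remaining service times, is a Markov process. Let $H$ be the event that the system is ever empty. It suffices to find $\varepsilon>0$ such that $\P(H)\ge\varepsilon$ for every initial state. Indeed, the conditional probability of $H$ given the history up to time $n$ is then at least $\varepsilon$, and it tends to $\ind(H)$ w.p.1 by L\'evy's zero--one law.

We first apply this observation to the class-1 loss system alone. The number of class-1 arrivals with $0<t_n\le t<t_n+S_n$ is Poisson with mean at most $\rho_1$. Hence $\P(Q_1(t)=0)\ge e^{-\rho_1}$ once $t$ exceeds the initial remaining service times. So the loss system empties w.p.1, and \eqref{eq:erlang} holds for every initial state.

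Now repeat the proof of Theorem~\ref{th:suff}, bounding the right side of \eqref{eq:gap} by $\P(H)$. The initial customers contribute only constants to \eqref{eq:balance} and \eqref{eq:long}, and these vanish in the limit after division by $t$. We obtain
\[
c-\rho\le(c-1)\lambda\,\E(S-x)^++c\,e^{\lambda x}\,\P(H),
\]
and one sufficiently large $x$ gives the required $\varepsilon$.
\end{remark}

\subsection{The system without losses}\label{sec:noloss}

The order in which class-2 customers are served played no role above. Consequently the known criterion for the buffered multiclass system (see \cite[Theorem~3 and Remark~2]{MRNP} and \cite[Appendix~D]{GH}) is a special case.

\begin{theorem}
Consider $c$ servers, an infinite buffer and $N$ independent Poisson classes with i.i.d.\ service times and finite loads $\rho_1,\dots,\rho_N$. Suppose that the discipline satisfies {\rm(A)} and {\rm(B)} and bases its decisions only on the history of the current busy period. Then the initially empty system has $\E T<\infty$ if and only if $\rho_1+\dots+\rho_N<c$.
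\end{theorem}

\begin{proof}
Regard all customers as secondary and let the primary input have rate $0$. Then $Q_1\equiv0$ and $\rho$ is the total load. The assumption on the decisions ensures that the cycles are i.i.d.\ and that $G_u$ is independent of the arrivals after $u$. Apart from this, the proofs of \eqref{eq:main} and \eqref{eq:nec} use the discipline only through (A) and (B).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved the stability criterion of~\cite{MRNP} under its original assumptions of Poisson inputs and finite mean service times. Spare capacity forces the servers to idle for a positive fraction of time. Long remaining services account for an arbitrarily small fraction, and at every other idle instant the system empties within a fixed time with probability bounded away from zero. Besides the Erlang limits that appear in the statement, the proof needs only the strong law of large numbers and the independent increments of the Poisson input.

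\end{document}
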